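\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}{Algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rsv}{r_{SV}}
\newcommand{\rlv}{r_{LV}}
\newcommand{\nsnr}{\mathrm{nSNR}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Sparse Phase Retrieval by Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many imaging devices record the intensity of a linear measurement and lose its phase. Bandeira and Mixon proposed recovering a $k$-sparse signal in $\C^M$ from $\mathcal{O}(k\log M)$ noisy intensities by polarization followed by $\ell_1$ minimization, and stated a uniform stability guarantee. We give a short and complete proof of that guarantee, for the same measurements and the same algorithm. One estimate on Gaussian vectors controls both the pruning of the measurement graph and the sparse recovery, so the proof needs no restricted isometry property, no nets, and no union bound over supports or erasures. It also shows that the hypothesis on the signal-to-noise ratio can be dropped and that $\mathcal{O}(k\log(\mathrm{e}M/k))$ measurements suffice.
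\end{abstract}

\section{Introduction}

An optical detector registers how strong a wave is, but not its phase. To model this, fix vectors $\varphi_1,\dots,\varphi_N\in\C^M$ and suppose that a signal $x\in\C^M$ is seen only through
\begin{equation}\label{eq:data}
z_\ell=|\langle x,\varphi_\ell\rangle|^2+\nu_\ell,\qquad \ell=1,\dots,N,
\end{equation}
where $\langle x,\varphi\rangle=\varphi^*x$ and the noise $\nu\in\R^N$ is arbitrary. Such data cannot distinguish $x$ from $\theta x$ when $|\theta|=1$. Throughout, $\theta$ denotes a complex number of modulus one, and $\|\cdot\|$ is the Euclidean norm.

For general signals, Cand\`es, Strohmer and Voroninski~\cite{CSV} obtained stable recovery from $\mathcal{O}(M\log M)$ Gaussian measurements with a semidefinite program, PhaseLift. Alexeev, Bandeira, Fickus and Mixon~\cite{ABFM} reached the same count with designed measurements and a spectral algorithm, the polarization method. A sparse signal should require far fewer measurements.

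\begin{problem}[Sparse phase retrieval]
Design a small number of measurement vectors, together with an efficient algorithm that estimates every $k$-sparse $x\in\C^M$, up to a global phase, from the data \eqref{eq:data}.
\end{problem}

In the real case, $\mathcal{O}(k\log(\mathrm{e}M/k))$ Gaussian measurements determine $x$ stably~\cite{EM}, but the natural sparse versions of PhaseLift need about $k^2$ of them, up to logarithms~\cite{LV}. Bandeira and Mixon~\cite{BM} combined polarization with $\ell_1$ minimization. Their main theorem says that this procedure is stable, for all $k$-sparse signals at once, with $\mathcal{O}(k\log M)$ measurements.

The proof is outlined in~\cite{BM}, with details deferred to a companion paper that to our knowledge has not appeared. It has four parts. The first is the stability analysis of~\cite{ABFM}, which assumes a large signal-to-noise ratio and rests on a Cheeger inequality for the connection Laplacian~\cite{BSS}. The second bounds two projective uniformity constants over sparse vectors. The third is a restricted isometry property (RIP) that survives the erasure of any small fraction of the rows. The fourth is the recovery theorem for RIP matrices~\cite{Candes}.

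Several of these parts have been studied separately. Erasure-robust forms of the RIP appear in~\cite{DLBB,VX}, and the synchronization step is analyzed further in~\cite{IPSV,FKM}. Pfander and Salanevich~\cite{PS} adapt the analysis of~\cite{ABFM} to Gabor frames, again for small noise. There are also two-stage schemes~\cite{IVW,BR} that use $\mathcal{O}(k\log(\mathrm{e}M/k))$ measurements. The one in~\cite{IVW} has an error linear in the noise, which is better for small noise than the bound considered here, and its analysis is brief once the PhaseLift guarantee is granted. These schemes change both the measurements and the algorithm, so they do not yield the theorem of~\cite{BM}.

The contribution of this paper is a short proof of that theorem (Corollary~\ref{cor:BM}), based on two observations. First, randomness is needed only once. For every $h$ with $\|h\|_1\le2\sqrt k\|h\|$, most of the Gaussian measurements of $h$ have their usual order of magnitude. Applied to the signal, this controls the pruning. Applied to the error of $\ell_1$ minimization, it gives recovery whichever measurements were pruned. It thus replaces the last three parts above. Second, each of the two greedy pruning steps must discard a typical measurement that carries little noise, and this one witness bounds everything the step keeps. The resulting loss is additive, so all noise levels are handled by one computation.

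The probabilistic estimate is an instance of the small-ball method~\cite{KM,Tropp}, whose use in place of the RIP is well established~\cite{LM,DLR}. The two graph lemmas are condensed forms of known arguments, and are credited where they are proved. We quote only two textbook results: the classical Cheeger inequality and the basic Rademacher bound for empirical averages.

\section{The Polarization Procedure (PPP)}\label{sec:ppp}

We recall the procedure of~\cite{ABFM,BM}, starting with notation for a graph $H$ without isolated vertices. Let $D$ and $A$ be its degree and adjacency matrices. The spectral gap $\lambda_2(H)$ is the second smallest eigenvalue of $I-D^{-1/2}AD^{-1/2}$. For a complex vector $v$ indexed by the vertices, put
\[
\|v\|_D^2=\sum_i\deg(i)|v_i|^2,\qquad \|\nabla v\|^2=\sum_{\text{edges }(i,j)}|v_i-v_j|^2,
\]
with each edge counted once. If $m$ is the degree-weighted mean of $v$, the variational characterization of $\lambda_2(H)$ gives
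\begin{equation}\label{eq:gap}
\lambda_2(H)\,\|v-m\one\|_D^2\le\|\nabla v\|^2 .
\end{equation}
Write $e(S,S^c)$ for the number of edges leaving a vertex set $S$, and $\operatorname{vol}S$ for the sum of its degrees.

\begin{fact}[Cheeger's inequality, see~\cite{Chung}]\label{fact:cheeger}
Let $f\perp D^{1/2}\one$ be a real eigenvector for $\lambda_2(H)$, and order the vertices by the entries of $D^{-1/2}f$. Then some nonempty proper initial segment $S$ satisfies
\[
\frac{e(S,S^c)}{\min\{\operatorname{vol}S,\operatorname{vol}S^c\}}\le\sqrt{2\lambda_2(H)} .
\]
\end{fact}

\emph{Spectral clustering} finds the segment with the least ratio and returns whichever of $S$ and $S^c$ has fewer vertices. If a graph has an isolated vertex, we take its gap to be zero and return that vertex.

Now let $G=(V,E)$ be a simple $d$-regular graph on $n>d+1$ vertices, with its edges directed arbitrarily. Its gap $\lambda_2=\lambda_2(G)$ is at most $1$, as for every graph that is not complete. Attach a vector $\varphi_i$ to each vertex, and the three vectors $\varphi_i+\zeta^t\varphi_j$, $t=0,1,2$, to each edge $(i,j)$, where $\zeta=\mathrm{e}^{2\pi\mathrm{i}/3}$. Call the corresponding data $z_i$ and $z_{ijt}$, and set $y_i=\langle x,\varphi_i\rangle$. Expanding $|y_i+\zeta^{-t}y_j|^2$ gives
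\begin{equation}\label{eq:polar}
p_{ij}:=\frac13\sum_{t=0}^2\zeta^tz_{ijt}=\overline{y_i}y_j+\varepsilon_{ij},
\qquad\text{where}\quad\sum_{(i,j)\in E}|\varepsilon_{ij}|\le\|\nu\|_1 .
\end{equation}
Hence $\rho_{ij}:=\sgn p_{ij}$ estimates the phase of $y_j$ relative to $y_i$. Here $\sgn p=p/|p|$, and $\sgn0$ may be any number of modulus one.

\begin{algorithm}[PPP, with parameters $\rsv,\rlv\in(0,\frac13)$ and $\mu>0$]\leavevmode
\begin{enumerate}
\item \emph{Pruning for reliability.} Starting from $G$, repeat $\lfloor\rsv n/2\rfloor$ times: select a remaining edge with least $|p_{ij}|$ and delete both of its endpoints.
\item \emph{Pruning for connectivity.} While the remaining graph has gap below $\mu$, delete the set returned by spectral clustering. Call the final graph $G'=(V',E')$.
\item \emph{Angular synchronization}~\cite{Singer}. With degrees taken in $G'$, let $w\in\C^{V'}$ minimize
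\[
Q(w):=\Big(\sum_{(i,j)\in E'}|w_j-\rho_{ij}w_i|^2\Big)^{1/2}
\quad\text{subject to}\quad\|w\|_D=\|\one\|_D ,
\]
and set $u_i=\sgn w_i$.
\item \emph{Removal of large vertices.} Delete from $V'$ the $\lfloor\rlv n\rfloor$ vertices with largest $z_i$. Output the remaining set $\hat V$ and the estimates $\hat y_i=u_i\sqrt{|z_i|}$ for $i\in\hat V$.
\end{enumerate}
\end{algorithm}

Step 1 destroys at most $\rsv dn<|E|$ edges, so it always has an edge to select. Step 3 is the usual eigenvector computation. Indeed, $Q(w)^2=w^*(D-A_1)w$, where $A_1[j,i]=\overline{A_1[i,j]}=\rho_{ij}$ for $(i,j)\in E'$ and the other entries vanish. So $D^{1/2}w$, which has the same phases as $w$, is a bottom eigenvector of the connection Laplacian $I-D^{-1/2}A_1D^{-1/2}$.

We need just one relation among the parameters:
\begin{equation}\label{eq:param}
\rsv+\sqrt{2\mu}<\tfrac29\lambda_2 .
\end{equation}
Every choice allowed in~\cite{BM} satisfies it. There one fixes $\tau<\frac13$ with positive slack
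\begin{equation}\label{eq:slack}
\gamma:=\tau-\tfrac32\rsv-\rlv-\tfrac34(1-\lambda_2),\qquad\text{and sets}\quad\mu=\tfrac29\gamma^2 .
\end{equation}
Then $\rsv+\sqrt{2\mu}=\frac23(\tau-\rlv)-\frac12(1-\lambda_2)<\frac29-\frac29(1-\lambda_2)$, which is \eqref{eq:param}.

\section{The Sparse Recovery Algorithm}\label{sec:alg}

The design and the procedure below are those of~\cite{BM}. For $W\subseteq V$, let $\Phi_W$ be the matrix with columns $\varphi_i$, $i\in W$.

\medskip\noindent\textbf{Measurement Design}
\begin{itemize}
\item Fix $d\ge3$ and take $G$ as above, with $\lambda_2$ bounded below independently of $n$. The nearly Ramanujan graphs~\cite{Friedman} used in~\cite{BM} are one choice.
\item Draw the entries of the vertex vectors $\varphi_i$ independently from $\C\mathcal{N}(0,\frac1M)$. Measure with these and with the edge vectors, so that $N=(1+\frac32d)n$.
\end{itemize}

\noindent\textbf{Recovery Procedure}
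\begin{itemize}
\item Run PPP to obtain $\hat V$ and $\hat y$.
\item Given a tolerance $T$, output a minimizer $\tilde x$ of $\|v\|_1$ subject to $\|\Phi_{\hat V}^*v-\hat y\|\le T$.
\end{itemize}

As in~\cite{BM}, the tolerance is meant to bound the error left by PPP. We call $T$ \emph{valid} if $\|\hat y-\theta\Phi_{\hat V}^*x\|\le T$ for some $\theta$. The analysis must supply a small valid tolerance, and then bound the error of $\tilde x$ in terms of it.

\section{Stability Guarantees}

\subsection{A Deterministic Guarantee for PPP}

In this subsection the vectors $\varphi_i$ are arbitrary and \eqref{eq:param} is assumed. We first check that most of the graph survives, by the cut-counting argument of~\cite{ABFM}.

\begin{lemma}[Connectivity]\label{lem:conn}
Step 2 stops with $|V'|>\frac23n$ and $\lambda_2(G')\ge\mu$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:cheeger}, a set $S$ deleted in Step 2 sends at most $\sqrt{2\mu}\,d|S|$ edges to the vertices that remain after it. These sets are disjoint, and the vertices deleted in Step 1 meet at most $\rsv dn$ edges. Let $W$ be the set remaining at any stage of Step 2, and write $|W|=qn$. Applying \eqref{eq:gap} in $G$ to the indicator of $W$ gives
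\[
\lambda_2\,dn\,q(1-q)\le e(W,V\setminus W)\le(\rsv+\sqrt{2\mu})\,dn<\tfrac29\lambda_2\,dn .
\]
Hence $q\notin[\frac13,\frac23]$. Initially $q\ge1-\rsv>\frac23$, and each deletion keeps at least half of the vertices, so $q$ cannot jump over this interval. Each round deletes a vertex, so the loop stops.
\end{proof}

Next we bound the synchronization error. Estimates of this form appear in~\cite{ABFM,IPSV}, where they are deduced from~\cite{BSS}. The direct proof below uses one inequality twice. That inequality also occurs in~\cite{FKM}, and the idea of applying the gap to the moduli $|w_i|$ comes from~\cite[Lemma 3.3]{BSS}.

\begin{lemma}[Synchronization]\label{lem:sync}
Let $\omega\in\C^{V'}$ have entries of modulus one, and put $\Delta_{ij}=|\rho_{ij}-\overline{\omega_i}\omega_j|$ and $\Delta^2=\sum_{(i,j)\in E'}\Delta_{ij}^2$. Then $\|u-\theta\omega\|^2\le32\Delta^2/\mu^2$ for some $\theta$.
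\end{lemma}

\begin{proof}
If $\|v\|_D=\|\one\|_D$, then the weighted mean $m$ of $v$ has $|m|\le1$, and \eqref{eq:gap} in $G'$ gives
\begin{equation}\label{eq:sphere}
\|v-(\sgn m)\one\|_D^2=2(1-|m|)\|\one\|_D^2\le2(1-|m|^2)\|\one\|_D^2=2\|v-m\one\|_D^2\le\frac2\mu\|\nabla v\|^2 .
\end{equation}
First take $v_i=|w_i|$. Then $m>0$ and $\|\nabla v\|\le Q(w)\le Q(\omega)=\Delta$. Since $|w_i-u_i|=|v_i-1|$, we get $\|w-u\|_D\le\sqrt{2/\mu}\,\Delta$. The seminorm $Q$ is at most $\sqrt2\,\|\cdot\|_D$, so
\[
Q(u)\le Q(w)+\sqrt2\,\|u-w\|_D\le\Delta+2\Delta/\sqrt\mu .
\]
Now take $v_i=\overline{\omega_i}u_i$. Then $|v_j-v_i|=|u_j-\overline{\omega_i}\omega_ju_i|\le|u_j-\rho_{ij}u_i|+\Delta_{ij}$. As $\mu<1$, this gives $\|\nabla v\|\le Q(u)+\Delta\le4\Delta/\sqrt\mu$. The claim follows from \eqref{eq:sphere}, because all degrees are at least one.
\end{proof}

We can now analyze PPP, with no restriction on the noise. Set $\delta=\frac16\min\{\rsv,\rlv\}$.

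\begin{theorem}[Guarantee for PPP]\label{thm:ppp}
Let $n\ge1/\delta$ and $0<\alpha\le\beta$. Suppose that $\alpha\le|y_i|^2\le\beta$ for all but at most $\delta n$ vertices. Then $|\hat V|>n/3$ and, for some $\theta$,
\[
\|\hat y-\theta\Phi_{\hat V}^*x\|^2\le\frac{274\,d}{\delta\mu^2}\,\frac\beta\alpha\,\|\nu\|_1 .
\]
\end{theorem}

\begin{proof}
The bound on $|\hat V|$ follows from Lemma~\ref{lem:conn} and $\rlv<\frac13$. Call a vertex \emph{typical} if $\alpha\le|y_i|^2\le\beta$, and put $\eta=\|\nu\|_1/(\delta n)$.

Step 1 selects at least $\lfloor3\delta n\rfloor\ge2\delta n$ pairwise disjoint edges. At least $\delta n$ of them have two typical endpoints, and by \eqref{eq:polar} one of those has $|\varepsilon_{ij}|\le\eta$, hence $|p_{ij}|\ge\alpha-\eta$. Every edge of $E'$ was available when this one was selected. Likewise, Step 4 deletes at least $2\delta n$ vertices, so it deletes a typical vertex with $|\nu_i|\le\eta$, hence with $z_i\le\beta+\eta$. Since both steps are greedy,
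\begin{equation}\label{eq:witness}
|p_{ij}|\ge\alpha-\eta\quad\text{on }E',\qquad z_i\le\beta+\eta\quad\text{on }\hat V .
\end{equation}

Take $\omega_i=\sgn y_i$ in Lemma~\ref{lem:sync}. For complex $p$ and $q$ we have
\[
|p|\,|\sgn p-\sgn q|=\big|(p-q)+(|q|-|p|)\sgn q\big|\le2|p-q| ,
\]
so $|p_{ij}|\Delta_{ij}\le2|\varepsilon_{ij}|$. By \eqref{eq:witness} and $\Delta_{ij}\le2$, it follows that
$\alpha\Delta_{ij}^2\le(|p_{ij}|+\eta)\Delta_{ij}^2\le4|\varepsilon_{ij}|+4\eta$ on $E'$. Summing over at most $dn/2$ edges gives
\begin{equation}\label{eq:Delta}
\Delta^2\le\frac4\alpha\Big(1+\frac d{2\delta}\Big)\|\nu\|_1\le\frac{4d}{\alpha\delta}\|\nu\|_1 .
\end{equation}

Finally, let $\theta$ be given by Lemma~\ref{lem:sync} and let $i\in\hat V$. We have $(\sqrt{|z_i|}-|y_i|)^2\le\big||z_i|-|y_i|^2\big|\le|\nu_i|$, and $|y_i|^2\le\beta+\eta+|\nu_i|$ by \eqref{eq:witness}. Since $|u_i-\theta\omega_i|\le2$,
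\[
|\hat y_i-\theta y_i|^2\le2|\nu_i|+2|y_i|^2|u_i-\theta\omega_i|^2\le10|\nu_i|+8\eta+2\beta|u_i-\theta\omega_i|^2 .
\]
The sum over $\hat V$ is at most $(10+8/\delta)\|\nu\|_1+64\beta\Delta^2/\mu^2$, and \eqref{eq:Delta} completes the proof.
\end{proof}

\subsection{Main Theorem -- Recovery of Sparse Signals}

We use the following standard consequence of the bounded differences inequality, symmetrization and contraction.

\begin{fact}[Rademacher bound, {\cite[Theorem 3.3 and Lemma 5.7]{MRT}}]\label{fact:rad}
Let $X_1,\dots,X_n$ be i.i.d.\ integrable random vectors in a real Euclidean space, and let $s_1,\dots,s_n$ be uniform signs, independent of each other and of the $X_i$. Let $K$ be a bounded set, let $\psi\colon\R\to[0,1]$ be $L$-Lipschitz, and let $t>0$. With probability at least $1-\mathrm{e}^{-2nt^2}$, every $h\in K$ satisfies
\[
\frac1n\sum_{i=1}^n\psi(h\cdot X_i)\ge\EE\,\psi(h\cdot X_1)-\frac{2L}n\,\EE\sup_{v\in K}v\cdot\sum_{i=1}^ns_iX_i-t .
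\]
\end{fact}

The next lemma is the only property of the Gaussian vectors that we need. Its proof is the small-ball argument~\cite{KM,Tropp} with a two-sided cutoff, together with the usual thresholding estimate for a Gaussian width (cf.~\cite{CRPW}).

\begin{lemma}[Most measurements are typical]\label{lem:typical}
For each $\delta\in(0,1)$ there are $a,b,c>0$ such that, if $1\le k\le M$ and $n\ge ck\log(\mathrm{e}M/k)$, the following holds with probability at least $1-\mathrm{e}^{-\delta^2n/18}$. Every $h\in\C^M$ with $\|h\|_1\le2\sqrt k\|h\|$ satisfies
\[
a\|h\|^2\le M|\langle h,\varphi_i\rangle|^2\le b\|h\|^2
\]
for all but at most $\delta n$ vertices $i$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to treat $K=\{h:\|h\|=1,\ \|h\|_1\le2\sqrt k\}$. View $\C^M$ as a real space with $h\cdot v=\operatorname{Re}\langle h,v\rangle$, and put $X_i=\sqrt M\varphi_i$. For every $h\in K$, the variable $h\cdot X_1$ has law $\mathcal{N}(0,\frac12)$. We can therefore choose $a,b>0$ and an $L$-Lipschitz $\psi\colon\R\to[0,1]$, all depending only on $\delta$, such that $\EE\,\psi(h\cdot X_1)\ge1-\delta/6$ and $\psi(r)=0$ unless $a\le r^2\le b/2$.

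The vector $g=n^{-1/2}\sum_is_iX_i$ has $\C\mathcal{N}(0,1)$ entries. With $\kappa=\sqrt{\log(M/k)}$, every $v\in K$ satisfies
\[
v\cdot g\le\sum_j|v_j|\big(\kappa+(|g_j|-\kappa)_+\big)\le2\sqrt k\,\kappa+\Big(\sum_j(|g_j|-\kappa)_+^2\Big)^{1/2}.
\]
Since $|g_j|^2$ is exponential with mean one, $\EE(|g_j|-\kappa)_+^2\le\EE(|g_j|^2-\kappa^2)_+=\mathrm{e}^{-\kappa^2}=k/M$. Hence
\[
\EE\sup_{v\in K}v\cdot g\le\sqrt k\,(2\kappa+1)\le3\sqrt{k\log(\mathrm{e}M/k)}\le3\sqrt{n/c} .
\]
Take $c=(36L/\delta)^2$ and $t=\delta/6$ in Fact~\ref{fact:rad}. With the stated probability, $\frac1n\sum_i\psi(h\cdot X_i)\ge1-\delta/2$ for all $h\in K$. So $a\le(\operatorname{Re}\langle h,X_i\rangle)^2\le b/2$ for all but at most $\delta n/2$ indices. The same holds for the imaginary part, because $\mathrm{i}h\in K$. Adding the two proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
There are $c,c',C>0$, depending only on $d$, $\rsv$ and $\rlv$, with the following property. Assume \eqref{eq:param}, $1\le k\le M$ and $n\ge ck\log(\mathrm{e}M/k)$. Then, with probability at least $1-\mathrm{e}^{-c'n}$, for all nonzero $k$-sparse $x\in\C^M$ and all $\nu\in\R^N$:
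\begin{enumerate}
\item[(i)] every tolerance with $T^2\ge C\mu^{-2}\|\nu\|_1$ is valid;
\item[(ii)] for every valid $T$, the procedure of Section~\ref{sec:alg} returns $\tilde x$ with
$\min_\theta\|\tilde x-\theta x\|^2\le C\frac Mn T^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:typical} with $\delta=\frac16\min\{\rsv,\rlv\}$, enlarging $c$ so that $n\ge1/\delta$. The lemma applies to $x$, since $\|x\|_1\le\sqrt k\|x\|$. So Theorem~\ref{thm:ppp} applies with $\alpha=a\|x\|^2/M$ and $\beta=b\|x\|^2/M$. This gives (i), and also $|\hat V|>n/3$.

For (ii), choose $\theta$ so that $\theta x$ is feasible, and put $h=\tilde x-\theta x$. Then $\|\Phi_{\hat V}^*h\|\le2T$. If $S$ is the support of $x$, minimality of $\tilde x$ gives the familiar inequality~\cite{CRT}
\[
\|x\|_1\ge\|\theta x+h\|_1\ge\|x\|_1-\|h_S\|_1+\|h_{S^c}\|_1 .
\]
Thus $\|h\|_1\le2\|h_S\|_1\le2\sqrt k\|h\|$, and Lemma~\ref{lem:typical} applies to $h$ as well. Its lower bound holds on at least $n/3-\delta n\ge n/6$ vertices of $\hat V$, so
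\[
\frac n6\cdot\frac aM\|h\|^2\le\|\Phi_{\hat V}^*h\|^2\le4T^2 .\qedhere
\]
\end{proof}

It remains to put this in the form stated in~\cite{BM}. The normalized signal-to-noise ratio used there, and the bound given there for the error passed from PPP to $\ell_1$ minimization, are
\[
\nsnr=\frac{\|x\|^2}{\|\nu\|}\frac{\sqrt{k\log M}}M,\qquad
T_0^2=c_1\Big(\frac{M\|\nu\|^2}{\|x\|^2}+\sqrt n\,\|\nu\|\Big).
\]
As in~\cite{BM}, constants may depend on the fixed parameters, including a lower bound on the slack $\gamma$ in \eqref{eq:slack}.

\begin{corollary}[Main theorem of~\cite{BM}]\label{cor:BM}
Let $M\ge2$, choose the parameters as in \eqref{eq:slack}, and let $n=c_0k\log M$, so that $N=(1+\frac32d)c_0k\log M$. If the constants $c_0$ and $c_1$ are large enough, there is a constant $c_2$ such that the following holds with probability at least $1-M^{-c'c_0k}$. For every nonzero $k$-sparse $x\in\C^M$ and every $\nu$, the tolerance $T_0$ is valid, and the procedure run with $T_0$, or with any smaller valid tolerance, returns $\tilde x$ with
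\[
\min_\theta\frac{\|\tilde x-\theta x\|^2}{\|x\|^2}\le c_2\Big(\frac1{\nsnr}+1\Big)\frac1{\nsnr}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} applies because \eqref{eq:slack} implies \eqref{eq:param} and $\log(\mathrm{e}M/k)\le3\log M$. Since $\|\nu\|_1\le\sqrt N\|\nu\|$, part (i) shows that $T_0$ is valid once $c_1\ge C\mu^{-2}\sqrt{1+3d/2}$. By part (ii), the squared relative error is at most
\[
\frac{CMT_0^2}{n\|x\|^2}=Cc_1\Big(\frac1{c_0\,\nsnr^2}+\frac1{\sqrt{c_0}\,\nsnr}\Big).\qedhere
\]
\end{proof}

The statement in~\cite{BM} also assumes that $\nsnr$ is at least a constant times $\sqrt{k\log M/M}$. This assumption was not used.

\section{Conclusion and Future Work}

The stability of sparse phase retrieval by polarization follows from one property of the vertex vectors, used once for the signal and once for the error. The argument also gives somewhat more than the original statement. The fraction $\tau$ of discarded vertices need not be small, and \eqref{eq:param} can be met for any positive spectral gap. The tolerance in Theorem~\ref{thm:main}(i) requires only a bound on the noise, and no knowledge of $\|x\|$. The number of measurements is $\mathcal{O}(k\log(\mathrm{e}M/k))$, which closes, for this procedure, the logarithmic gap noted at the end of~\cite{BM}. For $k=M$ this is stable polarization from $\mathcal{O}(M)$ measurements, as anticipated in~\cite{ABFM}.

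For small noise our bound on $\|\tilde x-\theta x\|$, like that of~\cite{BM}, scales as the square root of the noise, whereas the bound of~\cite{IVW} is linear. It would be interesting to find the least change to the pruning rules that gives a linear rate. Also, since Theorem~\ref{thm:ppp} is deterministic, the guarantee extends to any family of vertex vectors satisfying the conclusion of Lemma~\ref{lem:typical}. Finding structured families with this property is a natural next step.

\end{document}
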